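\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{bm}
\usepackage{amsmath}
\usepackage{amsfonts}
\begin{document}
\title{Gaps in scheduling three or more types of jobs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Cao and Jin schedule two types of jobs on unrelated machines, where a batch of $x$ jobs of one type takes $t+kx^2$ time units. Their algorithm rests on an interval theorem: once the deadline and the number of jobs of one type are fixed, the feasible numbers of jobs of the other type are consecutive. We show how far this theorem extends.

With three types it fails in their own model. Two machines can produce linearly many gaps, so can a growing number of identical machines, and with enough unrelated machines the feasible numbers can form any nonempty finite set. On the other hand, for any number of types and any nonnegative nondecreasing batch times, doubling the deadline fills every gap. The factor $2$ is optimal for convex batch times, already with three types and two machines: batch times $t+kx^r$ with $r\geq 2$ require a factor of at least $2-1/(2^r-2)$. For $r=2$ we place the optimal factor between $1.514$ and $2$.
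\end{abstract}

\section{Introduction}

Jobs of $d\geq 2$ types are to be processed on $p$ machines. Each machine runs a sequence of \emph{batches}. A batch is a nonempty group of jobs of one type, and adjacent batches have different types. On machine $v$, a batch of $x$ jobs of type $i$ takes $g^i_v(x)$ time units. Throughout the paper, these \emph{batch times} are nonnegative and nondecreasing on $x=1,2,\ldots$. They are \emph{convex} if $g^i_v(x+1)-g^i_v(x)$ is nondecreasing for $x\geq 1$. The \emph{load} of a machine is the total time of its batches, and the \emph{makespan} is the largest load. The \emph{quadratic model} of Cao and Jin \cite{CaoJin} has $g^i_v(x)=t^i_v+k^i_vx^2$, with overheads $t^i_v\geq 0$ and speeds $k^i_v>0$.

We call the last type C. The other types are called A and B when $d=3$, and A when $d=2$. An \emph{instance} fixes the machines and the number of jobs of every type except C. Let $F(c)$ be the minimum makespan when there are $c$ C-jobs, and let
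$$dp(L)=\{c\geq 0 \mid F(c)\leq L\}.$$
The function $F$ need not be monotone, because a C-job can save time by splitting a long batch of another type. A \emph{gap} of $dp(L)$ is a maximal run of missing integers between two of its elements.

The main structural result of \cite{CaoJin} (Theorem 3 there) says that $dp(L)$ has no gap in the quadratic model with two types. Their dynamic program therefore stores only the two endpoints of each such set. Its recurrences for the endpoints make sense for any number of types and any batch times, so it is natural to ask what the endpoints still tell us.

We first show that with three types they do not determine anything about membership in between. In the quadratic model, $dp(L)$ can be any nonempty finite set, and it can have linearly many gaps even on two machines or on identical machines (Theorem~\ref{thm:gaps}).

We then measure how deep a gap can be. Define the \emph{defect} of a class of instances as the least $\rho\geq 1$ such that all its instances satisfy
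$$F(c)\leq \rho\cdot\max\{F(c_1),F(c_2)\}\qquad\mbox{whenever } c_1\leq c\leq c_2.$$
The interval theorem holds for a class exactly when its defect is $1$. In general, the defect is the worst factor by which we underestimate the makespan if we accept $L$ whenever $c$ lies between two elements of $dp(L)$.

We prove that $F(c)\leq F(c_1)+F(c_2)$ always holds (Theorem~\ref{thm:upper}), and we construct examples that approach this bound. Table~\ref{table:defect} collects the results. For convex batch times and for general batch times, the defect is determined for every $d$ and $p$, and it is always $1$ or $2$. We do not determine the defect for a fixed exponent $r$ when $d\geq3$ and $p\geq2$.

\begin{table}
\centering
\renewcommand{\arraystretch}{1.4}
\setlength{\tabcolsep}{3mm}
\begin{tabular}{|l|c|c|}
\hline
Batch times & $d=2$ or $p=1$ & $d\geq 3$ and $p\geq 2$\\
\hline
$t+kx^2$ & $1$ (\cite{CaoJin} for $d=2$) & between $103/68$ and $2$\\
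\hline
$t+kx^r$, fixed $r\geq2$ & $1$ & between $2-\frac{1}{2^r-2}$ and $2$\\
\hline
convex & $1$ & $2$\\
\hline
general & $2$ & $2$\\
\hline
\end{tabular}
\caption{The defect for fixed $d\geq2$ and $p\geq1$. The entries $1$ follow from Theorems~\ref{thm:one} and~\ref{thm:two}, the lower bounds from Proposition~\ref{prop:nonconvex} and Theorem~\ref{thm:depth}, and the upper bounds from Theorem~\ref{thm:upper}.}\label{table:defect}
\end{table}

The difficulty in the upper bound is that jobs cannot be moved one at a time. Taking a job from a machine may merge two batches there. Repairing this may force many other jobs to move, and these may force further moves. We show that such a chain of repairs can always be chosen so that it changes the number of C-jobs by at most one.

\subsection{Related works}

The closest work is that of Cao and Jin \cite{CaoJin}. They prove the interval theorem for two types with quadratic or linear batch times, and derive an $O(n^2p\log n)$ algorithm, where $n$ is the larger of the two job counts. We know of no earlier positive or negative result on this property for more types. Our Theorem~\ref{thm:two} extends their theorem to convex batch times and follows their plan of joining overlapping intervals.

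Scheduling families of jobs with setup times is surveyed by Potts and Kovalyov \cite{Potts}. Jansen et al.\ \cite{Jansen} study makespan minimization with setup times on related and unrelated machines. For a constant number of job types with multiplicities given in binary, Goemans and Rothvoss \cite{Goemans} solve bin packing in polynomial time, whereas Kouteck\'y and Zink \cite{Koutecky} prove NP-hardness on related and unrelated machines. In the makespan and packing problems of these three papers, deleting a job keeps a solution feasible, so gaps cannot occur. The anomalies of Graham \cite{Graham} also show that less work can take more time, but they concern list schedules and not optimal ones.

Several of our ingredients are standard. Jobs that fill a whole machine are a common device in scheduling reductions. Splitting the difference of two solutions into small exchanges is a basic method for jump systems \cite{Bouchet} and in discrete convex analysis \cite{Murota}, and we use it in Section~\ref{sect:one}. The exchanges in Section~\ref{sect:upper} are in the same spirit, but have no fixed size.

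Section~\ref{sect:one} treats a single machine. Section~\ref{sect:examples} gives the examples with three types. Section~\ref{sect:upper} proves the upper bounds for several machines.

\section{The one machine case}\label{sect:one}

On a single machine, convexity rules out gaps, however many types there are.

\begin{theorem}\label{thm:one}
If $p=1$ and the batch times are convex, then $dp(L)$ is an interval for every $d$ and $L$.
\end{theorem}

We first recall when a collection of batches can be arranged in a sequence.

\begin{definition}
For a vector $s=(s_1,\ldots,s_d)$ of nonnegative integers, let
$$\delta_i(s)=1+\sum_{j\neq i}s_j-s_i.$$
We call $s$ \emph{orderable} if $\delta_i(s)\geq 0$ for all $i$.
\end{definition}

Adding two of these expressions gives
\begin{equation}\label{eqn:two}
\delta_i(s)+\delta_l(s)\geq 2\qquad\mbox{for } i\neq l.
\end{equation}

\begin{lemma}[folklore]\label{lemma:order}
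A collection with $s_i$ batches of each type $i$ can be arranged with no two adjacent batches of the same type if and only if $s$ is orderable.
\end{lemma}

\begin{proof}
The $s_i$ batches of type $i$ need $s_i-1$ other batches between them, which proves necessity. Conversely, let $s_i>0$ be a largest entry. Start $s_i$ lists, each with one batch of type $i$. Sort the other batches by type and append them to the lists in cyclic order. No list receives two batches of the same type, and every list except possibly the last receives some batch. Now concatenate the lists. \qed
\end{proof}

The next lemma is proved for quadratic batch times in \cite[Lemma 2]{CaoJin}.

\begin{lemma}\label{lemma:convex}
Let $g$ be convex. For $1\leq s\leq n$, let $G(s)$ be the least total time of $s$ batches that contain $n$ jobs altogether. Then $G$ is convex.
\end{lemma}

\begin{proof}
Let $\hat g$ be the piecewise linear interpolation of $g$ on $[1,\infty)$. By convexity it is optimal to use only the lengths $\lfloor n/s\rfloor$ and $\lceil n/s\rceil$, so $G(s)=s\,\hat g(n/s)$. Since $\hat g$ is a supremum of affine functions $\alpha x+\beta$, the function $G$ is a supremum of affine functions $\alpha n+\beta s$. \qed
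\end{proof}

\begin{proof}[of Theorem~\ref{thm:one}]
Let $c_1<c_2$ lie in $dp(L)$. It suffices to show that $c_2-1\in dp(L)$. Discard every type other than C that has no jobs.

Take an optimal schedule for $c_2$, and let $s$ be its vector of batch counts. If some C-batch has two or more jobs, we shorten it and are done. So assume $s_C=c_2$. If $s$ stays orderable when $s_C$ is decreased by one, we delete a C-batch and apply Lemma~\ref{lemma:order}. So assume also that $\delta_i(s)=0$ for some $i\neq C$.

For $j\neq C$, let $G_j$ be the function of Lemma~\ref{lemma:convex} for the jobs of type $j$. Put $G_C(x)=x\,g^C(1)$ and $G(u)=\sum_jG_j(u_j)$. Every orderable $u$ in the domain of $G$ gives a schedule with $u_C$ C-jobs and load $G(u)$. In particular, $G(s)=F(c_2)\leq L$. Let $s'$ be the batch counts of an optimal schedule for $c_1$. Then $G(s')\leq L$ and $s'_C\leq c_1<s_C$.

Write $s'-s$ as a sum of signed unit vectors without cancellation. Each of them raises or lowers $\delta_i$ by one. Since $\delta_i(s')\geq\delta_i(s)$, we can pair every lowering vector with its own raising vector, which necessarily lies in another coordinate. Thus $s'-s=w_1+\cdots+w_q$, where each $w_h$ is the sum of such a pair or is a single raising vector. We have $\delta_i(s+w_h)\in\{0,1\}$, so $s+w_h$ is orderable by (\ref{eqn:two}). Convexity of each $G_j$ gives
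\begin{equation}\label{eqn:exchange}
\sum_{h=1}^q\bigl(G(s+w_h)-G(s)\bigr)\leq G(s')-G(s)\leq L-G(s).
\end{equation}
If the C-coordinate of $w_h$ is $0$, its term in (\ref{eqn:exchange}) is nonnegative, because $G(s)=F(c_2)$. The other $w_h$ have C-coordinate $-1$, and there is at least one of them. Their terms cannot all exceed the nonnegative number $L-G(s)$. So one of them has $G(s+w_h)\leq L$, and $c_2-1\in dp(L)$. \qed
\end{proof}

\subsection{The nonconvex case}

\begin{proposition}\label{prop:nonconvex}
For every $d\geq 2$ and $p\geq 1$, general batch times have defect at least $2$.
\end{proposition}

\begin{proof}
Take one machine and $N+1$ A-jobs. Let $g^A(1)=0$, let $g^A(x)=N$ for $x\geq2$, and let $g^C(x)=x$. A single batch shows $F(0)\leq N$, and alternating single jobs shows $F(N)\leq N$. With $N-1$ C-jobs, some A-batch has length at least two, so $F(N-1)\geq 2N-1$. Now let $N\to\infty$. Any further types get no jobs, and any further machines take $2N$ time units for every batch. \qed
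\end{proof}

\section{Multiple machines case: examples}\label{sect:examples}

In this section there are three types, and $n_a,n_b$ denote the numbers of A-jobs and B-jobs.

\begin{theorem}\label{thm:gaps}
The following sets occur as $dp(L)$ in the quadratic model with three types.
\begin{enumerate}
\item For every $m\geq1$, the set $\{7m,7m+2,\ldots,9m\}$, with two machines, no overheads, and $n_a+n_b=15m+2$.
\item For every $m\geq1$, the set $\{0,3,\ldots,3m\}$, with $2m$ identical machines and $n_a+n_b=6m$.
\item Every nonempty set $T\subseteq\{0,\ldots,N\}$, with $|T|$ machines, no overheads, $n_a=(N+1)^2$ and $n_b=|T|-1$.
\end{enumerate}
\end{theorem}

A subset of $\{0,\ldots,n\}$ has at most $n/2$ gaps. So in parts 1 and 2 the number of gaps is, up to a constant factor, as large as the number of jobs permits.

We use two inequalities. Suppose that $a$ jobs form $s$ batches of lengths $x_1,\ldots,x_s$, and let $r\geq 2$. Then
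\begin{align}
\sum_h x_h^2&\geq 2a-s,\label{eqn:tangent}\\
\sum_h x_h^r&\geq a+(2^r-2)(a-s).\label{eqn:chord}
\end{align}
The first is the sum of the inequalities $(x_h-1)^2\geq0$, so equality holds only if all lengths are $1$. The second compares the strictly convex function $x^r$ with the line through its values at $1$ and $2$, so equality holds only if all lengths are $1$ or $2$. For $r=2$ its right side is $3a-2s$.

\begin{proof}[of Theorem~\ref{thm:gaps}]
When we discuss one machine, $(a,b,c)$ denotes its numbers of jobs and $s$ its number of A-batches. Note that $s\leq b+c+1$.

\smallskip\noindent
1. Let the speeds $(k^A,k^B,k^C)$ be $(1,3,1)$ on machine 1 and $(1,5,3)$ on machine~2. Let
$$n_a=12m+2,\qquad n_b=3m,\qquad L=18m+1.$$
By (\ref{eqn:tangent}), the load of machine 1 is at least
$$(2a-s)+3b+c\geq 2(a+b)-1,$$
so this machine has $a+b\leq 9m+1$. Equality forces $a=s=b+c+1$. By (\ref{eqn:chord}), the load of machine 2 is at least
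$$(3a-2s)+5b+3c\geq 3(a+b)-2+c,$$
so this machine has $a+b\leq 6m+1$. Equality forces $c=0$, $s=b+1$ and $a\leq 2s$.

Since $n_a+n_b=15m+2$, both machines attain equality. If machine 1 has $j$ B-jobs, the two machines therefore process
$$(9m+1-j,\ j,\ 9m-2j)\qquad\mbox{and}\qquad(3m+1+j,\ 3m-j,\ 0).$$
The condition $a\leq2(b+1)$ on machine 2 says that $j\leq m$.

Conversely, let $0\leq j\leq m$. Machine 1 alternates single A-jobs with its $9m-j$ other jobs. Machine 2 uses single B-jobs to separate $2j$ A-batches of length two and $3m+1-3j$ A-batches of length one. Both loads equal $L$. Hence $dp(L)=\{9m-2j\mid 0\leq j\leq m\}$.

\smallskip\noindent
2. On each of the $2m$ machines, let $g^A(x)=g^C(x)=3x^2$ and $g^B(x)=13+2x^2$. Let $n_a=4m$, $n_b=2m$ and $L=21$.

A machine with load at most $21$ has $b\leq2$. If $b=2$, it has no other job. If $b=1$, it has at most two other jobs. If $b=0$, then by (\ref{eqn:tangent}) its load is at least $3(2a-s+c)\geq3(2a-1)$. So in this case $a\leq4$, and $a=4$ forces $s=4$ and $c=3$. Thus every machine has $a+2b\leq4$, with equality only for
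$$(0,2,0),\qquad(2,1,0),\qquad(4,0,3).$$
These are realized with load $21$ by the sequences BB, ABA and ACACACA.

Since $n_a+2n_b=4\cdot 2m$, every machine uses one of these three combinations. The totals $n_a,n_b$ are met exactly when the first and third are used equally often, say $j$ times each, where $0\leq j\leq m$. The number of C-jobs is then $3j$.

\smallskip\noindent
3. Let $m=n_a=(N+1)^2$, $n_b=|T|-1$ and $L=1$. For each $y\in T$ create one machine as follows. With $q=y+1$ and $W=m^2(2q-1)+q^3/4$, its speeds are
$$k^A=q^2/W,\qquad k^B=1,\qquad k^C=m^2/W.$$
A machine with a B-job has no room for any other job. So exactly one machine has no B-job, and it processes all A-jobs and C-jobs. Any machine can play this role. It remains to show that the machine for $y$ can finish $(m,0,c)$ within time $1$ if and only if $c=y$.

If $c=y$, split the A-jobs into $q$ batches whose lengths differ by at most one, and separate them by single C-jobs. The squares of the lengths sum to at most $m^2/q+q/4$. So the load is at most
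$$\bigl(q^2(m^2/q+q/4)+m^2(q-1)\bigr)/W=1.$$
If $c\neq y$, let $q'=c+1$. There are at most $q'$ A-batches, so the squares of their lengths sum to at least $m^2/q'$. Hence $W$ times the load is at least
$$\frac{q^2m^2}{q'}+m^2(q'-1)=m^2\Bigl(2q-1+\frac{(q'-q)^2}{q'}\Bigr)\geq m^2(2q-1)+\frac{m^2}{q+1}.$$
This exceeds $W$, because $m\geq q^2$ gives $m^2/(q+1)\geq q^3/2$. \qed
\end{proof}

\subsection{Deep gaps}

The examples above rely on a deadline that leaves almost no idle time. The gap in the next example survives a large increase of the deadline.

\begin{theorem}\label{thm:depth}
Let $d\geq3$, $p\geq2$ and $r\geq2$. Batch times $t^i_v+k^i_vx^r$ with $t^i_v\geq0$ and $k^i_v>0$ have defect at least $2-1/(2^r-2)$. For $r=2$ their defect is at least $103/68>1.514$. Consequently, convex batch times have defect at least $2$.
\end{theorem}

\begin{proof}
Let $D=2^r-2$. Fix constants $\kappa\geq2$ and $\mu>0$ such that
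\begin{equation}\label{eqn:mu}
x^r\geq\mu x-\kappa\qquad\mbox{for all integers }x\geq1.
\end{equation}
For a large integer $N$, let $n_a=N+1$, $n_b=1$ and $L=\kappa(N+1)+N$. Use the two machines of Table~\ref{table:deep}. Any further types get no jobs, and any further machines have all batch times equal to $2Lx^r$.

\begin{table}
\centering
\renewcommand{\arraystretch}{1.4}
\setlength{\tabcolsep}{4mm}
\begin{tabular}{|c|c|c|c|}
\hline
$v$ & $g^A_v(x)$ & $g^B_v(x)$ & $g^C_v(x)$\\
\hline
1 & $\kappa x^r$ & $Lx^r$ & $x^r$\\
\hline
2 & $L+x^r/(N+1)^r$ & $Lx^r$ & $2Lx^r$\\
\hline
\end{tabular}
\caption{The machines in the proof of Theorem~\ref{thm:depth}.}\label{table:deep}
\end{table}

Putting the B-job on machine 1 and all A-jobs on machine 2 shows that $F(0)\leq L+1$. Putting the B-job on machine 2 and alternating single A-jobs and C-jobs on machine 1 shows that $F(N)\leq L$.

Now let $0<c<N$, and consider a schedule with $c$ C-jobs and makespan less than $2L$. It uses only machines 1 and 2, and all C-jobs are on machine 1. Put $\eta=\kappa D-1$.

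\setcounter{case}{0}
\begin{case}[the B-job is on machine 2]
Then all A-jobs are on machine 1, in at most $c+1$ batches. By (\ref{eqn:chord}), the load of machine 1 is at least
$$\kappa\bigl(N+1+D(N-c)\bigr)+c=L+\eta(N-c).$$
\end{case}

\begin{case}[the B-job is on machine 1]
If machine 1 has $a$ A-jobs, it has at most $a+2$ C-batches. By (\ref{eqn:mu}), its load is at least
$$L+\kappa a+\mu c-\kappa(a+2)=L+\mu c-2\kappa.$$
\end{case}

For $c=\lfloor\eta N/(\eta+\mu)\rfloor$, both bounds are at least $L+\frac{\eta\mu}{\eta+\mu}N-O(1)$. Letting $N\to\infty$, we see that the defect is at least
$$\min\Bigl\{2,\ 1+\frac{\eta\mu}{(\eta+\mu)(\kappa+1)}\Bigr\}.$$
By (\ref{eqn:chord}) with $s=1$, we may take $\kappa=D$ and $\mu=D+1$. Then $\eta=D^2-1$, and the bound is $2-1/D$. For $r=2$ we may also take $\kappa=3$ and $\mu=7/2$, since $(x-2)(x-3/2)\geq0$ for all integers $x$. Then $\eta=5$, and the bound is $103/68$. The last claim follows by letting $r\to\infty$. \qed
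\end{proof}

\section{Multiple machines case: upper bounds}\label{sect:upper}

We now show that no instance has gaps deeper than a factor of two. Convexity is not needed for this.

\begin{theorem}\label{thm:upper}
For any $d$ and $p$, any nonnegative nondecreasing batch times, and any $c_1\leq c\leq c_2$,
$$F(c)\leq F(c_1)+F(c_2).$$
Moreover, if every machine is given a second copy, the jobs with $c$ C-jobs can be finished within $\max\{F(c_1),F(c_2)\}$ time units.
\end{theorem}

\subsection{Slots}

We derive Theorem~\ref{thm:upper} from an exact interval theorem for a model without loads.

\begin{definition}
A \emph{slot} has a type and a positive integer capacity. Give each machine a finite collection of slots. A vector $z=(z_1,\ldots,z_d)$ \emph{fits} a machine if there is a sequence of batches, with $z_i$ jobs of each type $i$ and with adjacent batches of different types, in which every batch gets its own slot. This slot must have the type of the batch and capacity at least its length. Slots may stay unused.

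An \emph{assignment} $Z=(z_{v,i})$ gives each machine $v$ a vector $z_v$. It \emph{fits} if every $z_v$ fits machine $v$. Its \emph{total} of type $i$ is $\sum_vz_{v,i}$.
\end{definition}

\begin{theorem}\label{thm:slots}
Fix the slots of all machines and the totals of all types except C. Then the C-totals of the fitting assignments form an interval.
\end{theorem}

\begin{proof}[of Theorem~\ref{thm:upper}, assuming Theorem~\ref{thm:slots}]
Take optimal schedules for $c_1$ and $c_2$. For each batch that machine $v$ runs in either schedule, give $v$ a slot of the same type whose capacity is the length of that batch. Both schedules fit these slots. By Theorem~\ref{thm:slots}, so does some schedule with $c$ C-jobs.

Each batch of the new schedule takes at most as long as the batch that defined its slot. So the new load of $v$ is at most the sum of its two old loads. For the second claim, give the slots from the first schedule to $v$ and those from the second to its copy, and argue in the same way. \qed
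\end{proof}

\subsection{Proof of Theorem \ref{thm:slots}}

We first describe the vectors that fit one machine. Suppose it has $N_i$ slots of type $i$, of total capacity $U_i$. For $0\leq x\leq U_i$, let $lo_i(x)$ be the least number of these slots whose capacities sum to at least $x$, and let $hi_i(x)=\min(x,N_i)$.

We have $lo_i\leq hi_i$, and both functions grow by $0$ or $1$ when $x$ grows by $1$. Moreover, $x$ jobs of type $i$ can occupy exactly $s$ slots if and only if $lo_i(x)\leq s\leq hi_i(x)$. For sufficiency, put one job in each of the $s$ largest slots and distribute the rest among these slots.

For a vector $z$ with $0\leq z_i\leq U_i$ for all $i$, define
$$slack_i(z)=1+\sum_{j\neq i}hi_j(z_j)-lo_i(z_i).$$
A change of one job is \emph{$i$-raising} if it removes a job of type $i$ or adds a job of another type. It is \emph{$i$-lowering} if it adds a job of type $i$ or removes a job of another type.

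\begin{lemma}\label{lemma:slack}
For vectors in this range, the following hold.
\begin{enumerate}
\item $z$ fits if and only if $slack_i(z)\geq0$ for all $i$.
\item $slack_i(z)+slack_l(z)\geq2$ for $i\neq l$.
\item An $i$-raising change increases $slack_i$ by $0$ or $1$. An $i$-lowering change decreases it by $0$ or $1$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. If $z$ fits with batch counts $s$, then $slack_i(z)\geq\delta_i(s)\geq0$.

Conversely, suppose all slacks are nonnegative, and set $s_j=hi_j(z_j)$ for all $j$. If $\delta_i(s)<0$ for some $i$, decrease $s_i$ until $\delta_i(s)=0$. We still have $s_i\geq lo_i(z_i)$ because $slack_i(z)\geq0$, and $s$ is now orderable by (\ref{eqn:two}). In either case $z$ fits by Lemma~\ref{lemma:order}.

2. This follows from $hi_j\geq lo_j\geq0$.

3. This follows because $lo_j$ and $hi_j$ have increments $0$ or $1$. \qed
\end{proof}

The next lemma moves one fitting assignment towards another without skipping a C-total.

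\begin{lemma}\label{lemma:step}
Let $X\neq Y$ be fitting assignments with the same totals for all types except possibly C. Then there is a fitting assignment $Z$, again with these totals, such that $\|Z-Y\|_1<\|X-Y\|_1$ and the C-totals of $Z$ and $X$ differ by at most one.
\end{lemma}

\begin{proof}
A \emph{move} of type $j$ on machine $v$ is a pair $(v,j)$ with $x_{v,j}\neq y_{v,j}$. It is an \emph{addition} if $x_{v,j}<y_{v,j}$, and a \emph{removal} otherwise. All assignments $Z$ below lie entrywise between $X$ and $Y$, so their slacks are defined. The move $(v,j)$ is \emph{available} in $Z$ if $z_{v,j}\neq y_{v,j}$. Performing it changes $z_{v,j}$ by one towards $y_{v,j}$.

Call a move \emph{safe} if performing it once on $X$ gives a fitting assignment. Call machine $v$ \emph{$i$-tight} if $slack_i(x_v)=0$, and \emph{tight} if this holds for some $i$. By Lemma~\ref{lemma:slack}.2, a machine is $i$-tight for at most one $i$. Safety and tightness always refer to $X$, and they do not change when moves are performed. We use three facts.

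\smallskip\noindent
\textbf{Fact 1.} \emph{An unsafe move is an $i$-lowering move on an $i$-tight machine, for some $i$.}

Indeed, when performed on $X$ it makes some $slack_i$ negative, and it changes this slack by at most one.

\smallskip\noindent
\textbf{Fact 2.} \emph{An $i$-raising move on an $i$-tight machine is safe.}

It does not decrease $slack_i$. The other slacks of the machine are at least $2$ in $X$, and they decrease by at most one.

\smallskip\noindent
\textbf{Fact 3.} \emph{If $slack_i(z_v)<0$, an $i$-raising move on $v$ is available in $Z$.}

Otherwise $y_v$ is reached from $z_v$ by $i$-lowering changes alone. Then $slack_i(y_v)<0$, although $Y$ fits.

\smallskip
A safe move exists. To see this, perform any move on $X$. If it is unsafe, it makes $slack_i$ negative on an $i$-tight machine, and Facts 3 and 2 give a safe move. We now distinguish three cases.

\setcounter{case}{0}
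\begin{case}[some move of type C is safe]
Obtain $Z$ by performing this move on $X$.
\end{case}

\begin{case}[some type has both a safe addition and a safe removal]
These two moves are on different machines. Performing both on $X$ gives a fitting assignment $Z$ with the same totals as $X$.
\end{case}

\begin{case}[neither of the above holds]
Start with $Z=X$ and proceed in rounds. Each round performs two available moves. The first is a safe move, say of type $j$. The second is a move of type $j$ in the opposite direction.

Since Case 1 does not hold, $j\neq C$. So $Z$ and $Y$ have the same total of type $j$ before the round, and after the first move an opposite move is indeed available. Since Case 2 does not hold, this second move is unsafe. A round changes no total.

The first round begins with any safe move. After each round we stop if $Z$ fits. Otherwise we choose $v$ and $i$ with $slack_i(z_v)<0$, and begin the next round with an $i$-raising move on $v$, which is available by Fact 3. We must show that this move is safe. For this we maintain two invariants:
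\begin{enumerate}
\item[(a)] on every machine that is not tight, all slacks are nonnegative;
\item[(b)] for every $i$, we have $slack_i\leq1$ on every $i$-tight machine.
\end{enumerate}

The first move of the first round preserves (a) because it is safe, and (b) because it changes each slack by at most one. By Fact 1, the second move of any round is an $i$-lowering move on an $i$-tight machine for some $i$. So it preserves both invariants.

Now consider the first move of a later round, chosen because $slack_i(z_v)<0$. By (a), machine $v$ is $l$-tight for some $l$. By (b) and Lemma~\ref{lemma:slack}.2, all its slacks other than $slack_l$ are at least $1$. Hence $l=i$, and the move is safe by Fact 2. It is made on a tight machine and raises $slack_i$ to at most $0$, so it preserves both invariants.

Each round decreases $\|Z-Y\|_1$ by two, so the process stops. At that point $Z$ fits and has the same totals as $X$. \qed
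\end{case}
\end{proof}

\begin{proof}[of Theorem~\ref{thm:slots}]
Let $X$ and $Y$ be fitting assignments with the prescribed totals. Repeated use of Lemma~\ref{lemma:step} gives a finite sequence of such assignments from $X$ to $Y$. Consecutive C-totals differ by at most one, so every value between the C-totals of $X$ and $Y$ occurs. \qed
\end{proof}

\subsection{The two types case}

The last entry of Table~\ref{table:defect} to be proved extends the interval theorem of \cite{CaoJin} to all convex batch times.

\begin{theorem}\label{thm:two}
If $d=2$ and the batch times are convex, then $dp(L)$ is an interval for every $p$ and $L$.
\end{theorem}

\begin{proof}
Let $I_v(a)$ be the set of $c$ such that machine $v$ can finish $a$ A-jobs and $c$ C-jobs within $L$ time units. It is an interval by Theorem~\ref{thm:one}. We claim that
\begin{equation}\label{eqn:overlap}
I_v(a+1)\neq\emptyset\quad\mbox{implies}\quad I_v(a)\cap I_v(a+1)\neq\emptyset.
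\end{equation}
Take a feasible sequence with $a+1$ A-jobs, and drop its last batch if that is a C-batch. The sequence now ends with an A-job, and it is feasible both with and without that job. This proves (\ref{eqn:overlap}).

Call a distribution $(a_1,\ldots,a_p)$ of the A-jobs \emph{good} if every $I_v(a_v)$ is nonempty. The set $dp(L)$ is the union of the intervals $I_1(a_1)+\cdots+I_p(a_p)$ over all good distributions. We can pass from one good distribution to another by transferring one A-job at a time, staying entrywise between the two. By (\ref{eqn:overlap}), all distributions on the way are good, and consecutive ones give intersecting intervals. Hence the union is an interval. \qed
\end{proof}

\end{document}
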